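\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dw}{\,\frac{d\omega}{2\pi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Critical Damping of Contractive Hamiltonian Neural ODEs with Constant Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contractive Hamiltonian neural ODEs are robust by design, provided that a scalar damping exceeds a threshold. For an interconnection matrix of unit norm, the known threshold is about $\sqrt{\chi}/2$, where $\chi$ is a condition number computed from the weights. No constant contraction metric gives a smaller one. In this paper, we determine how far the threshold can nevertheless be lowered when the weight matrices are shared across depth. We prove that the critical damping, taken over all dimensions and all nondecreasing Lipschitz activations, is $(\pi/2+o(1))\sqrt{\chi}/\ln\chi$. Above this value, every network is contractive and its gradients obey dimension-free bounds. Below it, we construct an autonomous ReLU network without biases whose trajectories all converge exponentially to the origin, while its gradients grow exponentially with the depth. Hence, for large $\chi$, weight sharing divides the required damping by $(\ln\chi)/\pi$, and by no more.
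\end{abstract}

\begin{IEEEkeywords}
Neural networks, Contraction theory, Absolute stability, Stability of nonlinear systems
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{N}{eural} ODEs (NODEs) process an input by using it as the initial state of a differential equation~\cite{chen}. Their sensitivity to perturbations and the size of their gradients are therefore questions of stability. This viewpoint has led to architectures with a Hamiltonian structure~\cite{haber,galimberti}, and to the use of contraction theory~\cite{lohmiller} for certifying robustness.

Zakwan, Xu, and Ferrari-Trecate~\cite{zakwan} combine the two ideas in contractive Hamiltonian NODEs (CH-NODEs). These have the form $\dot\xi=(J-\gamma I)\nabla H(\xi,t)$, where $J$ is skew-symmetric and $H$ is a strongly convex one-layer network. The weights yield bounds $c_1$ and $c_2$ on the Hessian of $H$. With $\chi=c_2/c_1$, it is shown in~\cite{zakwan} that the condition
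\begin{equation}\label{eq:old}
\gamma>\|J\|\,\frac{\chi-1}{2\sqrt{\chi}}
\end{equation}
implies contractivity and rules out exploding gradients. When $\chi$ is large, \eqref{eq:old} forces the dynamics to be close to a gradient flow and leaves little room for the Hamiltonian part. It is thus natural to ask how much of this damping is needed.

Condition~\eqref{eq:old} is derived from a linear matrix inequality of Barabanov, Ortega, and Pyrkin~\cite{barabanov}, which refines~\cite{yaghmaei}. Recently, Shima and Bullo~\cite{shima} proved that this inequality is also necessary for one constant metric to certify all Hamiltonians with the given Hessian bounds. In particular, \eqref{eq:old} is exact for such certificates~\cite[Corollary~14]{shima}. However, a network can be contractive without having a certificate of this kind. Moreover, the Hessians of a network with constant weights form a structured set, and structured classes of Hamiltonians are listed as an open direction in~\cite{shima}.

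In this paper, we find the threshold for contractivity itself when the weight matrices are constant, as in the time-invariant CH-NODE of~\cite[Section~IV-A]{zakwan}. As $\chi\to\infty$, it is asymptotic to $\|J\|\,\Gamma(\chi)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\chi)=\frac{\pi}{2}\,\frac{\sqrt{\chi}}{\ln\chi}\;.
\end{equation}
On the one hand, we improve~\eqref{eq:old} by an unbounded factor, for all constant weights and in all dimensions. On the other hand, we construct networks showing that neither the order nor the constant $\pi/2$ can be improved further. These networks are autonomous and globally exponentially stable, and they use the same matrix $J$ as the image classifier in~\cite{zakwan}.

The positive result rests on a frequency-domain inequality for gains that vary arbitrarily fast. It is turned into a stability proof by a homotopy, as in the theory of integral quadratic constraints~\cite{megretski}. The negative result uses a Wiener--Hopf factorization to design neurons that switch once and asymptotically attain this inequality.

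{\it Notation:} We write $\|\cdot\|$ for the Euclidean norm and for operator norms, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The space $H^1$ consists of the $L^2$ functions with derivative in $L^2$. The absolute value $|z|$ of a vector is taken entrywise. The Fourier transform is $\hat z(\omega)=\int z(t)e^{-\ii\omega t}dt$. The smallest eigenvalue of a symmetric matrix $A$ is $\underline{\lambda}(A)$.

{\it Organization:} Section~II recalls the model and defines the critical damping. Section~III states the results, Section~IV delimits them through two examples, and Section~V concludes. The proofs are in the Appendix.

\section{PRELIMINARIES}

\subsection{Hamiltonian NODEs with constant weights}
We consider the architecture of~\cite{zakwan} with constant matrices $K,L\in\R^{n\times n}$, that is,
\begin{equation}\label{eq:node}
\dot\xi=(J-\gamma I)\Big(K^\top\sigma\big(K\xi+b(t)\big)+(L^\top L+\kappa I)\xi\Big),\qquad t\ge0 .
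\end{equation}
Here $J=-J^\top$ and $\gamma,\kappa>0$. The bias $b$ is measurable and locally bounded. The activation $\sigma$ acts entrywise, and is nondecreasing and $S$-Lipschitz. As in~\cite{zakwan}, we set
\begin{equation*}
c_1=\underline{\lambda}(L^\top L)+\kappa,\qquad c_2=\|L\|^2+S\|K\|^2+\kappa .
\end{equation*}
We denote by $\mathcal N(\chi)$ the set of all networks~\eqref{eq:node}, of any dimension, with $c_2/c_1\le\chi$. The matrix $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ is called \emph{canonical}.

\subsection{Contractivity and critical damping}
\begin{definition}
The network~\eqref{eq:node} is \emph{contractive} if there are $C,\rho>0$ such that any two solutions satisfy $\|\tilde\xi(t)-\xi(t)\|\le Ce^{-\rho t}\|\tilde\xi(0)-\xi(0)\|$ for all $t\ge0$.
\end{definition}

This is the notion used in~\cite{zakwan}. For a network of depth $T$, the gradients computed in training are governed by the backward sensitivity matrices (BSMs) $\partial\xi(T)/\partial\xi(T-t)$, $0\le t\le T$.

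\begin{definition}
The \emph{critical damping} $\gamma_c(\chi)$ is the supremum of $\gamma$ over all networks in $\mathcal N(\chi)$ that have $\|J\|\le1$ and are not contractive.
\end{definition}

By~\eqref{eq:old}, we have $\gamma_c(\chi)\le(\chi-1)/(2\sqrt\chi)$.

\section{THE CRITICAL DAMPING}

The two theorems of this section together show that
\begin{equation*}
\gamma_c(\chi)=\Big(\frac{\pi}{2}+o(1)\Big)\frac{\sqrt\chi}{\ln\chi}\qquad\text{as }\chi\to\infty .
\end{equation*}

\subsection{Contractivity with less damping}
Our first result, whose proof is completed in Appendix~B, weakens~\eqref{eq:old}.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there are $\chi_0,C,c>0$, depending only on $\delta$, with the following property. If $\chi\ge\chi_0$ and a network in $\mathcal N(\chi)$ has
\begin{equation}\label{eq:new}
\gamma\ge(1+\delta)\,\|J\|\,\Gamma(\chi),
\end{equation}
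then any two of its solutions satisfy
\begin{equation}\label{eq:decay}
\|\tilde\xi(t)-\xi(t)\|\le C(\ln\chi)^2e^{-c\gamma c_1(t-s)}\|\tilde\xi(s)-\xi(s)\|,\qquad t\ge s\ge0 .
\end{equation}
In particular, the network is contractive, and $\|\partial\xi(T)/\partial\xi(T-t)\|\le C(\ln\chi)^2e^{-c\gamma c_1t}$ wherever the BSM exists.
\end{theorem}

Condition~\eqref{eq:new} involves the same quantities as~\eqref{eq:old}, and it places no structural constraint on $K$ and $L$. The rate in~\eqref{eq:decay} has the best possible order, because for $K=L=0$ distances decay exactly at the rate $\gamma c_1$.

\subsection{Exploding gradients below the threshold}
The matching lower bound is completed in Appendix~D.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $\chi_0$ such that the following holds for all $\chi\ge\chi_0$ and $\gamma=(1-\delta)\Gamma(\chi)$.
\begin{enumerate}
\item[(i)] There is a network in $\mathcal N(\chi)$ with damping $\gamma$, canonical $J$, $\sigma=\mathrm{ReLU}$, $L=0$, and $b=0$ that is not contractive. Along one of its solutions, for some $c,\rho>0$,
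\begin{equation*}
\Big\|\frac{\partial\xi(T)}{\partial\xi(0)}\Big\|\ge c\,e^{\rho T}\qquad\text{for all }T\ge0 .
\end{equation*}
\item[(ii)] For every $R>0$ there is a network in $\mathcal N(\chi)$ with damping $\gamma$, canonical $J$, $\sigma=\tanh$, and $b=0$ such that $\|\partial\xi(T)/\partial\xi(0)\|>R$ for some solution and some $T$.
\end{enumerate}
\end{theorem}

Since $\mathcal N(\chi)$ grows with $\chi$, the same conclusions hold for every $\gamma$ between $(1-\delta)\Gamma(\chi_0)$ and $(1-\delta)\Gamma(\chi)$.

\begin{remark}
The network in (i) has the Hamiltonian $H=\frac12\|\sigma(K\xi)\|^2+\frac\kappa2\|\xi\|^2$, and $\dot H=-\gamma\|\nabla H\|^2\le-2\gamma\kappa H$. All its solutions therefore converge exponentially to the origin. The explosion of the gradients cannot be detected from the size of the states.
\end{remark}

\subsection{Reduction to switched linear systems}
Let $\mathcal S(\theta,\eps)$ be the set of all finite-dimensional systems
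\begin{equation}\label{eq:sw}
(I+W)\dot x+\big(A+G^\top D(t)G\big)x=0
\end{equation}
whose constant matrices satisfy
\begin{equation}\label{eq:class}
W=-W^\top,\qquad\|W\|\le\theta,\qquad A=A^\top\succeq\eps I,\qquad A+G^\top G\preceq I .
\end{equation}
The matrix $G$ may be rectangular. The matrix $D(t)$ is diagonal and measurable, and its diagonal entries, called \emph{gains}, lie in $[0,1]$. Note that $\|(I+W)^{-1}\|\le1$. Differences of solutions of~\eqref{eq:node} obey such a system with $\theta\approx\|J\|/\gamma$ and $\eps\approx1/\chi$. We therefore define
\begin{equation*}
\theta_*(\eps)=\frac{1}{\Gamma(1/\eps)}=\frac2\pi\sqrt\eps\,\ln\frac1\eps\;.
\end{equation*}
The next two propositions are proven in Appendices~A and~C.

\begin{proposition}\label{prop:upper}
Let $\delta\in(0,1)$. There are $C,c>0$ such that, for all sufficiently small $\eps$ and all $\theta\le(1-\delta)\theta_*(\eps)$, every solution of every system in $\mathcal S(\theta,\eps)$ satisfies $\|x(t)\|\le C\ln^2(1/\eps)\,e^{-c\eps t}\|x(0)\|$ for $t\ge0$.
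\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\delta\in(0,1)$. For all sufficiently small $\eps$, all $\theta\ge(1+\delta)\theta_*(\eps)$, and all $R>0$, some system in $\mathcal S(\theta,\eps)$ has a solution with $\|x(t_1)\|>R\|x(0)\|$ at some time $t_1>0$.
\end{proposition}

\begin{remark}
The following informal picture may help in reading the proofs. The term $W\dot x$ can overcome the dissipation only if $x$ rotates at a frequency close to $\sqrt\eps$. With fixed neurons, motion at one frequency requires switching, and hence motion at higher frequencies. This repeats over a range of length $\Lambda\approx\frac12\ln(1/\eps)$ on the logarithmic frequency axis. As a result, the energy of $\dot x$ at the lowest frequency is at most about $(\pi/2\Lambda)^2$ times the dissipated energy. The factor $\pi/2\Lambda$ is the ratio between~\eqref{eq:Gamma} and $\sqrt\chi/2$.
\end{remark}

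\section{EXAMPLES}

We show that Theorem~\ref{thm:upper} needs constant weights, and that it cannot be obtained from a constant metric. In both examples, $n=2$, $J$ is canonical, $L=0$, $b=0$, $\kappa=1$, and $\gamma<(\chi-1)/(2\sqrt\chi)$. The matrix $A_1=(J-\gamma I)\diag(\chi,1)$ has skew-symmetric part $\nu J$, where $\nu=(\chi+1)/2$. Its symmetric part $A_1-\nu J$ has the eigenvalue
\begin{equation*}
r_0=\tfrac12\Big((\chi-1)\sqrt{1+\gamma^2}-(\chi+1)\gamma\Big)>0,
\end{equation*}
in agreement with the rate formula in~\cite[Corollary~14]{shima}.

\subsection{Time-varying weights}
Take $\sigma=\tanh$ and $K(t)=\sqrt{\chi-1}\,\diag(1,0)\,e^{-\nu tJ}$. In the coordinates $y=e^{-\nu tJ}\xi$, the linearization at the origin is $\dot y=(A_1-\nu J)y$. The BSM thus has norm $e^{r_0T}$. Consequently, \eqref{eq:old} cannot be lowered at all if $K$ may vary freely with the depth.

\subsection{Constant metrics}
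Take $\sigma=\mathrm{ReLU}$ and $K=\sqrt{\chi-1}\,I$. The Jacobian takes the values $A_1$ and $A_2=J^\top A_1J$. Suppose that $P\succ0$ satisfies $PA_k+A_k^\top P\preceq0$ for $k=1,2$. Then so does $J^\top PJ$, and so does $P+J^\top PJ=\operatorname{tr}(P)I$. This contradicts $r_0>0$. Hence, in the range where Theorem~\ref{thm:upper} goes below~\eqref{eq:old}, even a constant metric adapted to the weights need not exist. The example also shows that the prefactor in~\eqref{eq:decay} cannot be replaced by $1$.

\section{CONCLUSIONS}
We showed that the critical damping of CH-NODEs with constant weight matrices is asymptotic to $\pi\sqrt\chi/(2\ln\chi)$, and that autonomous ReLU networks attain it asymptotically. The results concern the continuous-time model and large $\chi$. We have not estimated $\chi_0$ or the dimension of the extremal networks. Finding the threshold for moderate $\chi$, or for a prescribed dimension, remains open.

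\section{APPENDIX}
Auxiliary symbols are local to each subsection.

\subsection{Proof of Proposition~\ref{prop:upper}}
For $s\in\R$ and $\lambda=e^s$, define
\begin{equation*}
p_s(\omega)=\frac{\lambda^2}{\lambda^2+\omega^2},\qquad
q_s(\omega)=\frac{\lambda|\omega|}{\lambda^2+\omega^2}=\frac{\partial}{\partial s}\arctan\frac{e^s}{|\omega|}\;.
\end{equation*}
For a real vector-valued $z\in H^1(\R)$, the low-pass energy of $\dot z$ is
\begin{equation*}
E_z(s)=\int p_s(\omega)\,\omega^2\|\hat z(\omega)\|^2\dw\;.
\end{equation*}
It is smooth, nondecreasing, and bounded by $\|\dot z\|_2^2$.

We first compare $z$ with $|z|$. The left inequality below is the classical Markov property of Dirichlet forms~\cite{beurling}. The right one is in the spirit of the estimates for $|z|$ in fractional Sobolev spaces~\cite{bourdaud}.

\begin{lemma}\label{lem:abs}
For all $s$, we have $0\le E_z(s)-E_{|z|}(s)\le\sqrt{6E_z(s)E_z'(s)}$.
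\end{lemma}
\begin{IEEEproof}
Let $(y_k)_{k\in\mathbb Z}$ be a real square-summable sequence and $d_k=y_{k+1}-y_k$. Let $\mathcal C$ be the set of $k$ for which exactly one of $y_k,y_{k+1}$ is positive. The number $d_k^2-(|y_{k+1}|-|y_k|)^2$ lies in $[0,d_k^2]$, and it vanishes for $k\notin\mathcal C$. The signs of $d_k$ alternate along $\mathcal C$, and $d_k\to0$ as $|k|\to\infty$. Hence the total variation of the sequence $d_k|d_k|$ is at least $2\sum_{k\in\mathcal C}d_k^2$. This gives
\begin{equation*}
\sum_{k\in\mathcal C}d_k^2\le\frac12\sum_k(|d_k|+|d_{k+1}|)\,|d_{k+1}-d_k|
\le\Big(\sum_kd_k^2\Big)^{1/2}\Big(\sum_k(d_{k+1}-d_k)^2\Big)^{1/2}.
\end{equation*}
Apply this to $y_k=z_i(t+k\tau)$, sum over $i$, and integrate over $t\in[0,\tau]$. With $\Delta_\tau z=z(\cdot+\tau)-z$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:diff}
0\le\|\Delta_\tau z\|_2^2-\big\|\Delta_\tau|z|\big\|_2^2\le\|\Delta_\tau z\|_2\,\|\Delta_\tau^2z\|_2 .
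\end{equation}
For the measure $d\mu=\frac12\lambda^3e^{-\lambda\tau}d\tau$ on $(0,\infty)$, direct integration gives
\begin{equation*}
\int|e^{\ii\omega\tau}-1|^2d\mu=\omega^2p_s,\qquad
\int|e^{\ii\omega\tau}-1|^4d\mu=\frac{12\lambda^2\omega^4}{(\lambda^2+\omega^2)(\lambda^2+4\omega^2)}\le6\,\omega^2\frac{\partial p_s}{\partial s}\;.
\end{equation*}
It remains to integrate~\eqref{eq:diff} against $\mu$ and to use Cauchy--Schwarz once more.
\end{IEEEproof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:low}
Assume~\eqref{eq:class}, and let the gains be defined on $\R$. For $x\in H^1(\R)$, put
\begin{equation*}
z=Gx,\qquad u=Dz,\qquad \ell=\langle u,z\rangle,\qquad f=(I+W)\dot x+Ax+G^\top u .
\end{equation*}
Then $\|\dot x\|_2\le\sqrt\ell+\|f\|_2$. Moreover, as $\Lambda\to\infty$,
\begin{equation}\label{eq:low}
E_x(-\Lambda)\le(1+o(1))\frac{\pi^2}{4\Lambda^2}\,\ell+\Lambda^2\|f\|_2^2,
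\end{equation}
where the term $o(1)$ depends only on $\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $v=|u|$ and $\zeta=|z|$. Since the gains lie in $[0,1]$, we have $\|v\|_2^2\le\ell=\langle v,\zeta\rangle$. Since $\langle\dot x,W\dot x\rangle=\langle\dot x,Ax\rangle=0$, we have $\|\dot x\|_2^2=\langle\dot x,f-G^\top u\rangle$. This proves the first claim, because $\|G\|\le1$.

Write $E=E_x$, $E_0=E(-\Lambda)$, and $h=\sqrt\Lambda$. We may assume that $\ell<\Lambda^2E_0$ and $\Lambda^2\|f\|_2^2<E_0$, as otherwise~\eqref{eq:low} holds. Then
\begin{equation}\label{eq:range}
0<E_0\le E(s)\le\|\dot x\|_2^2\le4\Lambda^2E_0\qquad\text{for }s\ge-\Lambda .
\end{equation}

\emph{Step 1: an inequality at each scale.} Let $P_s$ be the convolution with $k_s(t)=\frac\lambda2e^{-\lambda|t|}$, whose Fourier transform is $p_s$. It is self-adjoint and commutes with differentiation and with constant matrices. Thus $\langle P_s\dot x,W\dot x\rangle=\langle P_s\dot x,Ax\rangle=0$, and
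\begin{equation*}
E(s)=\langle P_s\dot x,f\rangle-\langle P_s\dot z,u\rangle .
\end{equation*}
The first term is at most $\sqrt{E(s)}\,\|f\|_2\le E(s)/\Lambda$ for $s\ge-\Lambda$. For the second, we use $P_s\dot z=k_s'*z$, $|k_s'|=\lambda k_s$, and $\lambda(1-p_s)=|\omega|q_s$. They give
\begin{equation*}
|\langle P_s\dot z,u\rangle|\le\lambda\langle P_s\zeta,v\rangle=\lambda\ell-\lambda\langle(I-P_s)\zeta,v\rangle\le\lambda\ell+\sqrt{\alpha(s)\beta(s)},
\end{equation*}
where
\begin{equation*}
\alpha(s)=\int q_s\|\hat v\|^2\dw,\qquad\beta(s)=\int q_s\,\omega^2\|\hat\zeta\|^2\dw\;.
\end{equation*}
For $s\le-h$, we have $\lambda\ell\le e^{-h}\Lambda^2E_0$. Also, $\int_\R q_s\,ds=\pi/2$ for $\omega\ne0$. Therefore
\begin{equation}\label{eq:scale}
(1-o(1))E(s)\le\sqrt{\alpha(s)\beta(s)}\quad\text{on }[-\Lambda,-h],\qquad\int_\R\alpha(s)\,ds\le\frac\pi2\,\ell .
\end{equation}

\emph{Step 2: a bound on the integral of $\beta$.} By~\eqref{eq:range} and the mean value theorem for $\ln E$, there is $s_1\in[-\Lambda,-\Lambda+h]$ with
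\begin{equation*}
E'(s_1)\le h^{-1}\ln(4\Lambda^2)\,E(s_1)=o(1)E(s_1).
\end{equation*}
Put $s_2=s_1+h$ and $B(s)=\frac2\pi\int_{s_2}^s\beta$. For all $s$ and $\omega\ne0$,
\begin{equation*}
p_{s-h}-e^{-h/2}\le\frac2\pi\arctan\frac{e^s}{|\omega|}\le p_{s+h}+e^{-h/2}.
\end{equation*}
Indeed, let $y=e^s/|\omega|$. The right inequality is clear if $y\le e^{-h/2}$, and otherwise $p_{s+h}\ge1-e^{-h}$. The left one follows on replacing $y$ by $1/y$.

Since $\|G\|\le1$, we have $E_z\le E$, $E_z'\le E'$, and $\|\dot\zeta\|_2\le\|\dot x\|_2$. With Lemma~\ref{lem:abs}, we obtain for $s\ge s_2$
\begin{align*}
B(s)&\le E_\zeta(s+h)-E_\zeta(s_1)+2e^{-h/2}\|\dot\zeta\|_2^2\\
&\le E_z(s+h)-E_z(s_1)+\sqrt{6E(s_1)E'(s_1)}+8\Lambda^2e^{-h/2}E_0\\
&\le E(s+h)-(1-o(1))E(s_1).
\end{align*}
Hence $E_1+B(s)\le E(s+h)$ for a constant $E_1=(1-o(1))E_0$.

\emph{Step 3: integration over the scales.} By~\eqref{eq:scale}, Step~2, and Cauchy--Schwarz,
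\begin{equation*}
(1-o(1))\int_{s_2}^{-h}\frac{E(s)}{E(s+h)}\,ds
\le\Big(\frac\pi2\ell\Big)^{1/2}\Big(\frac\pi2\int_{s_2}^{-h}\frac{B'(s)\,ds}{(E_1+B(s))^2}\Big)^{1/2}
\le\frac\pi2\sqrt{\frac{\ell}{E_1}}\;.
\end{equation*}
By~\eqref{eq:range}, the integral of $\ln E(s+h)-\ln E(s)$ over $[s_2,-h]$ is at most $h\ln(4\Lambda^2)$. Since $y\ge1+\ln y$, the integral on the left is at least $\Lambda-3h-h\ln(4\Lambda^2)=(1-o(1))\Lambda$. This proves~\eqref{eq:low}.
\end{IEEEproof}

We now prove Proposition~\ref{prop:upper}. As $\mathcal S(\theta,\eps)$ grows with $\theta$, we may take $\theta=(1-\delta)\theta_*(\eps)$. Let $\Lambda_0=\frac12\ln(1/\eps)$ and $\Lambda=\Lambda_0-\sqrt{\Lambda_0}$. As $\eps\to0$,
\begin{equation}\label{eq:par}
\theta e^\Lambda\to0,\qquad\theta\Lambda\to0,\qquad\frac{\pi\theta}{2\Lambda}=(1-\delta+o(1))\,2\sqrt\eps .
\end{equation}
Let $x,\ell,f$ be as in Lemma~\ref{lem:low}. Pair $f$ with $x$, and use $|\omega|\le|\omega|p_{-\Lambda}+\frac12e^\Lambda\omega^2$. We get
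\begin{equation*}
\ell+\eps\|x\|_2^2\le\langle x,f\rangle+\theta\int|\omega|\|\hat x\|^2\dw
\le\|x\|_2\|f\|_2+\theta\|x\|_2\sqrt{E_x(-\Lambda)}+\frac{\theta e^\Lambda}{2}\|\dot x\|_2^2 .
\end{equation*}
By Lemma~\ref{lem:low}, \eqref{eq:par}, and $2\sqrt{\eps\ell}\,\|x\|_2\le\ell+\eps\|x\|_2^2$, the right-hand side is at most
\begin{equation*}
(1-\delta/2)\big(\ell+\eps\|x\|_2^2\big)+2\|x\|_2\|f\|_2+\|f\|_2^2
\end{equation*}
for small $\eps$. Considering separately $\|x\|_2\ge\|f\|_2$ and $\|x\|_2<\|f\|_2$, we conclude that
\begin{equation}\label{eq:apriori}
\|x\|_2\le\frac{6}{\delta\eps}\|f\|_2 .
\end{equation}

Let $\rho=\delta\eps/24$. For $r\in[0,1]$, consider the operator
\begin{equation*}
\mathcal T_ry=(I+W)(\dot y-r\rho y)+(A+rG^\top DG)y
\end{equation*}
from $\{y\in H^1(0,\infty):y(0)=0\}$ to $L^2(0,\infty)$. Extend $y$ and $D$ by zero, and apply~\eqref{eq:apriori} with the gains $rD$. Since $\|I+W\|\le2$, we obtain
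\begin{equation}\label{eq:Tr}
\|y\|_2\le\frac{12}{\delta\eps}\|\mathcal T_ry\|_2 .
\end{equation}
As also $\|\dot y\|_2\le\|\mathcal T_ry\|_2+2\|y\|_2$, the affine family $\mathcal T_r$ is uniformly bounded below. By the method of continuity~\cite[Theorem~5.2]{gilbarg}, $\mathcal T_1$ is onto if $\mathcal T_0$ is. The system $(I+W)\dot y+Ay=0$ is exponentially stable, because $\frac{d}{dt}y^\top Ay=-2\|\dot y\|^2$. Hence $\mathcal T_0$ and $\mathcal T_1$ are onto.

Finally, let $x$ solve~\eqref{eq:sw}, and put $Q=A+G^\top DG$. From $0\preceq Q\preceq I$ we get $\|\dot x\|^2\le\|Qx\|^2\le x^\top Qx$. Thus
\begin{equation*}
x^\top\dot x=-x^\top Qx-x^\top W\dot x\le-\|\dot x\|^2+\theta\|x\|\|\dot x\|\le\theta^2\|x\|^2/4 .
\end{equation*}
For small $\eps$, the norm of $y=e^{\rho t}x$ therefore grows by a factor of at most $e$ on intervals of length $t_0=\theta^{-2}$. Let $\phi(t)=\min\{t/t_0,1\}$. The function $\phi y$ vanishes at $0$ and solves the differential equation $\mathcal T_1(\phi y)=\dot\phi(I+W)y$, whose right-hand side has $L^2$ norm at most $2e\theta\|x(0)\|$. By surjectivity and uniqueness of solutions, $\phi y\in H^1$, so~\eqref{eq:Tr} applies. For $t\ge2t_0$,
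\begin{equation*}
\|y(t)\|\le e\,\theta\Big(\int_{t-t_0}^t\|y\|^2\Big)^{1/2}\le\frac{24e^2\theta^2}{\delta\eps}\|x(0)\| .
\end{equation*}
For $t\le2t_0$, we have $\|y(t)\|\le e^2\|x(0)\|$. Since $\theta^2/\eps\le\ln^2(1/\eps)$, the proof is complete.

\subsection{Proof of Theorem~\ref{thm:upper}}
Set $\theta=1/((1+\delta)\Gamma(\chi))$, $\eps=1/(\chi(1+\theta^2))$, and $W=J/\gamma$. Then $\|W\|\le\theta$, and $\theta\le(1-\delta/2)\theta_*(\eps)$ for large $\chi$. The difference $y=\tilde\xi-\xi$ satisfies
\begin{equation*}
\dot y=-\gamma(I-W)Q(t)y,\qquad Q(t)=L^\top L+\kappa I+SK^\top D(t)K,
\end{equation*}
where the gains are difference quotients of $\sigma/S$, taken to be zero when the two arguments coincide. The matrix $V=(I-W^2)^{1/2}$ commutes with $W$ and satisfies $I\preceq V^2\preceq(1+\theta^2)I$. For $x=V^{-1}y$ we obtain $(I+W)\dot x+\gamma VQ(t)Vx=0$. In the time variable $\gamma c_1(t-s)/\eps$, this is~\eqref{eq:sw} with
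\begin{equation*}
A=\frac{\eps}{c_1}V(L^\top L+\kappa I)V,\qquad G=\sqrt{\frac{\eps S}{c_1}}\,KV .
\end{equation*}
These matrices satisfy~\eqref{eq:class}, since $c_2\le\chi c_1$. Proposition~\ref{prop:upper} now gives~\eqref{eq:decay}.

\subsection{Proof of Proposition~\ref{prop:lower}}
We first design the signals of three neurons, each of which switches once. The system is then assembled from their translates.

We use two standard facts about the right half-plane~\cite[Chapter~II]{garnett}. First, an analytic function that is real on the positive axis and bounded by a multiple of $1/|1+p|$ is the Laplace transform of a real function in $L^2(0,\infty)$. Second, let $w$ be even, with $(1+\omega^2)w(\omega)$ bounded above and away from zero. Then there is an analytic function $U$, real on the positive axis, such that $|U(\ii\omega)|^2=w(\omega)/2$ almost everywhere and $|(1+p)U(p)|$ is bounded above and away from zero. We call $U$ the spectral factor of $w/2$.

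\begin{lemma}\label{lem:signals}
Let $\Lambda$ be large, $a=e^{-\Lambda}$, and $j(\omega)=2a\omega/(a^2+\omega^2)$. There are real functions $z_1,z_2,z_3\in L^2(\R)$, indicator functions $d_1,d_2,d_3$ of half-lines, an even continuous function $X>0$ with $\int\omega^2X\,d\omega<\infty$, and numbers
\begin{equation}\label{eq:te}
\theta_0=(1+o(1))\frac{8}{\pi^2}\Lambda^{3/2}a,\qquad\eps_0=(1+o(1))\frac{4}{\pi^2}\Lambda^{3/2}a^2,
\end{equation}
such that, with $u_i=d_iz_i$ and an absolute constant $C$, almost everywhere
\begin{equation}\label{eq:spectra}
\sum_{i=1}^3\overline{\hat z_i}\,\hat u_i=(\theta_0\,\omega j-\eps_0-\ii\omega)X,\qquad\sum_{i=1}^3|\hat z_i|^2\le(\sqrt\Lambda+C)X .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Here $C$ and $c$ denote positive absolute constants that may change between occurrences. In formulas involving $\omega$, functions of $p$ are evaluated at $p=\ii\omega$. By symmetry, we only consider $\omega>0$.

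\emph{Step 1: the function $X$.} Define
\begin{equation*}
N(p)=\Lambda a^2+2ap+p^2\Big(1+\int_a^1\frac{d\lambda}{p+\lambda}\Big),\qquad\eta=\frac1N\;.
\end{equation*}
We have $N(0)>0$, and $\re(N(p)/p)\ge2a$ at all other points of the closed right half-plane. Thus $\eta$ is analytic there, and $\eta=O(|p|^{-2})$ at infinity. Put
\begin{equation*}
m=\frac{\im N}{\omega}=2a+\int_a^1\frac{\omega^2\,d\lambda}{\omega^2+\lambda^2},\qquad X=-\frac{2\im\eta}{\omega}=\frac{2m}{|N|^2}\;.
\end{equation*}
Then $a+\omega\arctan(1/\omega)\le m\le2$, so $X$ has the stated properties.

For $\omega\le1$, write $r=a+\omega$ and $g=2-\ln r$. Then $g\ge1$ and $rg^6\le C$. Also $\Lambda a\le rg$, because $rg$ increases with $r$. Using $|\ii\omega+\lambda|\ge(\omega+\lambda)/\sqrt2$, we find
\begin{equation}\label{eq:N}
\begin{aligned}
m&\ge\max\{\tfrac\pi4r,\;a+\tfrac\pi2\omega-\omega^2\},&\quad|N|&\le Cr^2g&\quad&(\omega\le1),\\
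m&\ge\tfrac\pi4,&|N-(1+p)^2|&\le C\omega&&(\omega\ge1).
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{eq:X}
X\ge c\,r^{-3}g^{-2}\quad(\omega\le1),\qquad X\ge c\,\omega^{-4}\quad(\omega\ge1).
\end{equation}
Moreover, $|N|\ge\omega m$ for all $\omega$, and $\re N\ge\Lambda a^2-\omega^2(1+\Lambda)$. Together with~\eqref{eq:N}, these give
\begin{equation}\label{eq:eta}
|\eta|\le C\omega^{-2}\quad(\omega>0),\qquad|\eta|\le\frac{2}{\Lambda a^2}\quad(\omega\le a/2).
\end{equation}

\emph{Step 2: a majorant.} Let $\tilde\eta=\eta-(1+p)^{-2}$. By~\eqref{eq:N},
\begin{equation*}
\frac{4|\tilde\eta|^2}{X}=\frac2m\Big|1-\frac{N}{(1+p)^2}\Big|^2\le
\begin{cases}\dfrac{2(1+Cr)}{m}\le\dfrac{2}{a+\pi\omega/2}+C,&\omega\le1,\\[2mm] C\omega^{-2},&\omega\ge1.\end{cases}
\end{equation*}
Let $\nu_0$ be the measure on $[a,1]$ with density $4/(\pi^2\lambda)$ and with additional atoms of mass $C_1$ at $a$ and at $1$. For a sufficiently large absolute constant $C_1$,
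\begin{equation}\label{eq:major}
\frac{4|\tilde\eta|^2}{X}\le\int\frac{2\lambda}{\lambda^2+\omega^2}\,d\nu_0(\lambda).
\end{equation}
Indeed, the atoms alone suffice for $\omega\le a$ and for $\omega\ge1$. For $a\le\omega\le1$, they contribute at least $C_1(a/\omega^2+1)$, while the density contributes
\begin{equation*}
\frac8{\pi^2}\int_a^1\frac{d\lambda}{\lambda^2+\omega^2}\ge\frac{4}{\pi\omega}-\frac8{\pi^2}\Big(\frac a{\omega^2}+1\Big).
\end{equation*}
Let $\nu$ be $\nu_0/\sqrt\Lambda$ plus a unit atom at $1$, and define
\begin{equation*}
\varphi(p)=\int\frac{d\nu(\lambda)}{p+\lambda},\qquad w(\omega)=2\re\varphi,\qquad\ell=\nu([a,1])+1=\frac4{\pi^2}\sqrt\Lambda+O(1).
\end{equation*}
By~\eqref{eq:major},
\begin{equation}\label{eq:w}
\frac{4|\tilde\eta|^2}{w}\le\sqrt\Lambda\,X,\qquad w\ge\frac{2}{1+\omega^2}\;.
\end{equation}

\emph{Step 3: the signals.} Set $\eps_0=\ell N(0)$ and $\theta_0=\ell N(a)/a$. Since $N(0)=\Lambda a^2$ and $N(a)=(2\Lambda+O(1))a^2$, \eqref{eq:te} holds. Define
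\begin{equation*}
\psi_0=2\theta_0a\,\frac{p\,(\eta(p)-\eta(a))}{a^2-p^2}-\eps_0\frac{\eta(0)-\eta(p)}{p},\qquad
\psi_1=\frac1{1+p}+\frac1{(1+p)^2},\qquad\psi=\psi_0-\varphi-\psi_1 .
\end{equation*}
The singularities at $0$ and $a$ are removable, and $2\re\psi_0=(\theta_0\omega j-\eps_0)X$ on the imaginary axis. By the choice of $\eps_0$ and $\theta_0$,
\begin{equation}\label{eq:psi}
\psi_0-\frac\ell p=\eta(p)\Big(\frac{2\theta_0ap}{a^2-p^2}+\frac{\eps_0}p\Big)-\frac{2\ell a^2}{p(a^2-p^2)},\qquad
\psi_1-\frac1p=-\frac{1}{p(1+p)^2}\;.
\end{equation}
Since $\varphi=(\ell-1)/p+O(|p|^{-2})$, the terms of order $1/p$ cancel in $\psi$. Hence $h_\pm=\psi\pm\tilde\eta$ are analytic in the closed right half-plane and are $O(|p|^{-2})$ at infinity.

Let $U$ be the spectral factor of $w/2$. Then $U$ and $h_\pm/U$ are transforms of real $L^2$ functions supported in $t>0$. Their conjugates on the imaginary axis are transforms of real functions supported in $t<0$. We define
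\begin{equation*}
\hat z_1=U+\overline{h_+/U},\qquad\hat z_2=\overline U+h_-/U,\qquad z_3(t)=\sqrt2\,e^{-|t|},
\end{equation*}
together with $d_1=d_3=\mathbf 1_{t>0}$ and $d_2=\mathbf 1_{t<0}$. Then $\hat u_1=U$ and $\hat u_2=\overline U$, and
\begin{equation*}
\overline{\hat z_1}\hat u_1=\frac w2+h_+,\qquad\overline{\hat z_2}\hat u_2=\frac w2+\overline{h_-},\qquad
\overline{\hat z_3}\hat u_3=\frac{4(1-\ii\omega)}{(1+\omega^2)^2}=2\re\psi_1+2\ii\im\frac1{(1+p)^2}\;.
\end{equation*}
The sum is $2\re\psi_0+2\ii\im\eta$, which is the identity in~\eqref{eq:spectra}. Since $|\hat u_1|^2=|\hat u_2|^2=w/2$, the parallelogram law gives
\begin{equation}\label{eq:Z}
\sum_i|\hat z_i|^2=\frac{4|\tilde\eta|^2}{w}+\frac{4|\Psi|^2}{w}+\frac{8}{(1+\omega^2)^2},\qquad\Psi=\frac w2+\psi=\psi_0-\ii\im\varphi-\psi_1 .
\end{equation}

\emph{Step 4: the remaining terms.} We claim that
\begin{equation}\label{eq:Psi}
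|\Psi|\le Cg^2/r\quad(\omega\le1),\qquad|\Psi|\le C\omega^{-3}\quad(\omega\ge1).
\end{equation}
We only use the crude bounds $\ell\le C\Lambda$ and $\theta_0a+\eps_0\le C\Lambda^2a^2$.

Let $\omega\ge a/2$. By~\eqref{eq:eta} and~\eqref{eq:psi}, $|\psi_0-\ell/p|\le C\Lambda^2a^2\omega^{-3}$. Furthermore,
\begin{equation*}
\Big|\ii\im\varphi-\frac{\ell-1}{p}\Big|=\frac1\omega\int\frac{\lambda^2\,d\nu(\lambda)}{\lambda^2+\omega^2},\qquad\Big|\psi_1-\frac1p\Big|=\frac{1}{\omega(1+\omega^2)}\;.
\end{equation*}
The last integral is at most $Cg$ for $a/2\le\omega\le1$, and at most $C\omega^{-2}$ for $\omega\ge1$. Adding the three bounds proves~\eqref{eq:Psi} in this range, since $r\le3\omega$ and $\Lambda a\le rg$ when $\omega\le1$.

Let $\omega\le a/2$. By~\eqref{eq:eta} and $\eta(a)\le1/(\Lambda a^2)$, the first term of $\psi_0$ has modulus at most $C\Lambda/a$. The second has modulus $\ell\,|\eta|\,|N-N(0)|/\omega\le C\ell/a$. Also $|\varphi|\le\ell/a$ and $|\psi_1|\le2$. Thus $|\Psi|\le C\Lambda/a\le Cg/r$, which completes the proof of~\eqref{eq:Psi}.

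By~\eqref{eq:X}, \eqref{eq:w}, \eqref{eq:Psi}, and $rg^6\le C$, the last two terms of the sum in~\eqref{eq:Z} are at most $CX$. The first is at most $\sqrt\Lambda X$ by~\eqref{eq:w}.
\end{IEEEproof}

We now prove Proposition~\ref{prop:lower}. Choose the large solution $\Lambda$ of $\frac4{\pi^2}\Lambda e^{-2\Lambda}=(1+\delta)\eps$, and apply Lemma~\ref{lem:signals}. By~\eqref{eq:te}, as $\eps\to0$,
\begin{equation}\label{eq:match}
\frac{\eps_0}{\sqrt\Lambda}=(1+\delta+o(1))\,\eps,\qquad\theta_0=\big(\sqrt{1+\delta}+o(1)\big)\theta_*(\eps)\le\theta .
\end{equation}

\emph{A growing travelling wave.} For $\rho>0$, let $\beta(\omega)=1+\rho\theta_0j(\omega)/\omega$. Define a real function $x_0\in H^1(\R)$ by $\hat x_0=\sqrt{X/\beta}$. Define operators $W,A$ on the real space $L^2(\R)$, and $G:L^2(\R)\to L^2(\R)^3$, by the Fourier multipliers
\begin{equation*}
W:\ \ii\theta_0j,\qquad A:\ \beta\eps_0-\rho-\rho\theta_0^2j^2,\qquad G:\ (\hat z_1,\hat z_2,\hat z_3)/\hat x_0 .
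\end{equation*}
The operator $W$ is skew-adjoint with norm $\theta_0$, $A$ is self-adjoint, and $Gx_0=(z_1,z_2,z_3)$. By~\eqref{eq:spectra}, $G$ is bounded, and $G^*(u_1,u_2,u_3)$ has the transform $\beta(\theta_0\omega j-\eps_0-\ii\omega)\hat x_0$. Since $(1+\ii\theta_0j)(\rho+\ii\omega)=\rho-\theta_0\omega j+\ii\omega\beta$, we obtain
\begin{equation*}
(I+W)(\rho x_0+x_0')+Ax_0+G^*\diag(d_1,d_2,d_3)Gx_0=0 .
\end{equation*}
Let $D(t)$ be the multiplication by $\diag(d_i(t+\cdot))$. As $W$, $A$, and $G$ commute with translations, $x(t)=e^{\rho t}x_0(t+\cdot)$ solves~\eqref{eq:sw} in $L^2(\R)$. Its norm grows exponentially.

As $\rho\to0$, the function $\beta$ tends uniformly to $1$, and the multiplier of $A$ tends uniformly to $\eps_0$. Fix $\rho$ so small that $A\succeq(1-1/\Lambda)\eps_0I$ and $A+G^*G\preceq(\sqrt\Lambda+C+1)I$. A change of time scale divides $A$ and $G^*G$ by $\sqrt\Lambda+C+1$. By~\eqref{eq:match}, the resulting operators satisfy~\eqref{eq:class} for small $\eps$.

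\emph{Reduction to finite dimension.} Let $\Pi_k$ be the orthogonal projection onto the functions that vanish outside $[-k,k]$ and are constant on dyadic intervals of length $2^{-k}$. On $L^2(\R)^3$ it acts componentwise. Replace $W,A,G,D(t)$ by $\Pi_kW\Pi_k$, $\Pi_kA\Pi_k$, $\Pi_kG\Pi_k$, and $\Pi_kD(t)\Pi_k$, restricted to the ranges of $\Pi_k$. This preserves~\eqref{eq:class}. In the basis of normalized indicator functions, $\Pi_kD(t)\Pi_k$ is diagonal, and its entries are averages of the $d_i(t+\cdot)$. Hence the new system belongs to $\mathcal S(\theta,\eps)$.

Since $\Pi_k\to I$ strongly, $\Pi_kx(t)$ solves the new system up to a residual that tends to zero for each $t$ and is uniformly bounded on compact intervals. By dominated convergence and Gr\"onwall's inequality, the exact solution starting at $\Pi_kx(0)$ converges to $x(t)$ for each $t$. It suffices to choose first $t_1$ and then $k$ large.

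\subsection{Proof of Theorem~\ref{thm:lower}}
Set
\begin{equation*}
\theta=\frac1\gamma,\qquad\bar c=(1+\theta)^2+2\theta,\qquad\kappa=\frac{\bar c}{\chi},\qquad\eps=\frac{\kappa}{(1-\theta)^2}\;.
\end{equation*}
As $\chi\to\infty$, the ratio $\theta/\theta_*(\eps)$ tends to $1/(1-\delta)>1+\delta$, so Proposition~\ref{prop:lower} applies. We construct networks with $c_1=\kappa$ and $c_2\le\bar c$.

Below, $J$ is always skew-symmetric with $J^2=-I$, it acts blockwise on direct sums, and $F=J-\gamma I$. Any such $J$ is canonical in a suitable orthonormal basis. We may also use a rectangular $K$, since it can be made square by adding zero rows and pairs of decoupled states.

\emph{Step 1: passing to a canonical $J$.} Take a system and a solution $x$ from Proposition~\ref{prop:lower}, and write $Q(t)=A+G^\top D(t)G$. Following the dilation of Halmos~\cite{halmos}, let $B=(\theta^2I+W^2)^{1/2}$ and
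\begin{equation*}
J=\frac1\theta\begin{bmatrix}W&-B\\B&-W\end{bmatrix},\qquad
V=\begin{bmatrix}I&0\\B(I+W)^{-1}&I\end{bmatrix}.
\end{equation*}
Then $J^\top=-J$, $J^2=-I$, and $\|V-I\|\le\theta$. Direct substitution shows that $\tilde x=(x,0)$ solves
\begin{equation*}
(I+\theta J)\dot{\tilde x}+V\diag(Q(t),\eps I)V^\top\tilde x=0 .
\end{equation*}
The constant part $\tilde A=V\diag(A,\eps I)V^\top$ satisfies $\tilde A\succeq\kappa I$. We append the rows of $(\tilde A-\kappa I)^{1/2}$ to $[\,G\ \ 0\,]V^\top$ and give them the gain $1$. Since $(I+\theta J)^{-1}$ is a negative multiple of $F$, after rescaling time and renaming we have a system
\begin{equation}\label{eq:can}
\dot x=F\big(\kappa I+G^\top D(t)G\big)x
\end{equation}
with $\kappa+\|G\|^2\le(1+\theta)^2$. It amplifies some vector by more than $R$ on an interval $[0,t_1]$, where $R$ can be prescribed arbitrarily.

The transition matrix of~\eqref{eq:can} is continuous under weak-$*$ convergence of the gains, and step functions with values in $\{0,1\}$ are weak-$*$ dense among them. We may therefore assume that the gains are such step functions. Fix unit vectors $v,v'$ and $R'>R$ such that $x(0)=v$ gives $x(t_1)=R'v'$.

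\emph{Step 2: periodic growth with rare switching.} Put $t_2=\pi\gamma$ and $\mu=e^{-\pi\gamma}$, and use Step~1 with $R=2e^{\kappa\gamma t_2}/\sqrt\mu$. Take the orthogonal sum of $M\ge3$ copies of~\eqref{eq:can}, indexed modulo $M$. Let $v_k,v_k'$ be the vectors $v,v'$ in copy $k$, and define the unit vectors
\begin{equation*}
g_k=\frac{v_k'-\sqrt\mu\,e^{-\kappa t_2J}v_{k+1}}{\sqrt{1+\mu}}\;.
\end{equation*}
Append the rows $\sqrt\theta\,g_k^\top$ and $\sqrt\theta\,(Jg_k)^\top$ for each $k$. When switched on, they contribute $\theta P_k$, where $P_k$ is the orthogonal projection onto the span of $g_k$ and $Jg_k$. Each $P_k$ involves only two consecutive copies, so $\sum_kP_k\preceq2I$. The enlarged system is again of the form~\eqref{eq:can}, now with $\kappa+\|G\|^2\le\bar c$.

We operate it in rounds, and all gains not mentioned are zero. In round $k$, we first apply the gains of Step~1 to copy $k$ for a time $t_1$. This sends $v_k$ to $R'v_k'$. We then switch on the two rows of $P_k$ for a time $t_2$. Since $P_k$ commutes with $J$ and $e^{\theta t_2F}=e^{\pi F}=-\mu I$, this sends $v_k'$ to
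\begin{equation*}
e^{\kappa t_2F}\big(I-(1+\mu)P_k\big)v_k'=e^{\kappa t_2F}\big(v_k'-\sqrt{1+\mu}\,g_k\big)=\sqrt\mu\,e^{-\kappa\gamma t_2}v_{k+1}.
\end{equation*}
Thus the solution starting at $v_1$ at least doubles in norm in every round. The gains have period $T_0=M(t_1+t_2)$. Each of them switches at most $2m$ times per period, where $m$ does not depend on $M$. We choose $M$ so that $T_0\ge4\pi m$.

\emph{Step 3: an internal clock.} For each gain, multiply the functions $\sin(\pi(t-\tau)/T_0)$ over its switching times $\tau$ in one period, whose number is even. Up to sign, the result is a $T_0$-periodic trigonometric polynomial of degree at most $m$ that, away from the switching times, is positive where the gain is $1$ and negative where it is $0$.

For $k=0,\dots,m$, define $s_k\in[0,\theta]$ and $Q_k\in\R^{2\times2}$ by
\begin{equation*}
(1+\gamma^2)s_k^2=1-(4\pi k/T_0)^2,\qquad Q_k=\tfrac12\diag(1+s_k,1-s_k).
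\end{equation*}
The matrix $FQ_k$ has trace $-\gamma$ and determinant $(1+\gamma^2)(1-s_k^2)/4$. Its eigenvalues are therefore $-\gamma/2\pm2\pi\ii k/T_0$. Let $Q_c=\diag(Q_0,\dots,Q_m)$. Let $y(t)$ solve $\dot y=FQ_cy$, starting from an eigenvector in block $0$ and from nonzero vectors in the other blocks. The coordinates of $e^{\gamma t/2}y(t)$ span all $T_0$-periodic trigonometric polynomials of degree at most $m$. Hence there is a matrix $Y$ such that, for $\sigma=\mathrm{ReLU}$ and outside a discrete set of times, $Yy(t)$ has no zero entry and
\begin{equation}\label{eq:clock}
D(t)=\diag\big(\sigma'(Yy(t))\big).
\end{equation}
For large $\chi$ we have $Q_c\succ\kappa I$. After scaling $Y$ down, we can thus define $Z=(Q_c-\kappa I-Y^\top Y)^{1/2}$.

Consider the ReLU network with state $\xi=(x,y)$, $L=0$, $b=0$, and
\begin{equation*}
K=\begin{bmatrix}G/\sqrt2&Y/\sqrt2\\-G/\sqrt2&Y/\sqrt2\\0&-Y\\0&Z\\0&-Z\end{bmatrix}.
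\end{equation*}
Then $K^\top K=\diag(G^\top G,\,2Q_c-2\kappa I)$, so $c_2\le\bar c$. Since $\sigma(s)-\sigma(-s)=s$, the vector field at $(0,y)$ equals $(0,FQ_cy)$. Hence $(0,y(t))$ is a solution.

The rows $\pm Z$ together contribute a linear term. The arguments of all other neurons are nonzero along this solution at almost all times. By dominated convergence in the linear equation for difference quotients, the flow is differentiable at $(0,y(0))$, and its derivative solves the variational equation. In this equation, the off-diagonal blocks coming from $G$ and $-G$ cancel. By~\eqref{eq:clock}, the $x$-block is exactly the periodic system of Step~2. The BSM therefore has norm at least $2^k$ at the time $k(t_1+t_2)$. As the Jacobian is bounded, (i) follows.

\emph{Step 4: the hyperbolic tangent.} Take the system~\eqref{eq:can} of Step~1 for the given $R$. The real and imaginary parts of $e^{(\ii-\gamma)qt}$, $q\in(\kappa,\kappa+\theta)$, span a dense subspace of $C[0,t_1]$. Indeed, a measure annihilating them has an entire Laplace transform that vanishes on a segment. Moreover, every gain is an $L^1$ limit of functions $\tanh'\circ\,\phi$ with $\phi$ continuous. Hence there are a matrix $Q_c=\diag(q_1I_2,\dots,q_mI_2)$ with $q_k\in(\kappa,\kappa+\theta)$, a solution $y_0(t)$ of $\dot y=FQ_cy$, and a matrix $Y$ such that~\eqref{eq:can} with $D(t)=\diag(\tanh'(Yy_0(t)))$ still amplifies some vector by more than $R$.

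For $\tau>0$, consider the $\tanh$ network with state $(x,y)$, $b=0$, and
\begin{equation*}
K=\frac1{\sqrt2}\begin{bmatrix}G&\tau Y\\-G&\tau Y\end{bmatrix},\qquad L=\diag\big(0,(Q_c-\kappa I)^{1/2}\big).
\end{equation*}
For small $\tau$, it has $c_1=\kappa$ and $c_2\le\bar c$. The subspace $x=0$ is invariant, and on it $\tilde y=\tau y/\sqrt2$ obeys
\begin{equation*}
\dot{\tilde y}=F\big(Q_c\tilde y+\tau^2Y^\top\tanh(Y\tilde y)\big).
\end{equation*}
Start from $\tilde y(0)=y_0(0)$. The variational equation is again block diagonal, and its $x$-block is~\eqref{eq:can} with $D(t)=\diag(\tanh'(Y\tilde y(t)))$. As $\tau\to0$, $\tilde y$ converges to $y_0$ uniformly on $[0,t_1]$. Thus $\|\partial\xi(t_1)/\partial\xi(0)\|>R$ for small $\tau$, which proves (ii).

\end{document}
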